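# THE SILHOUETTE AND MAXIMUM LIKELIHOOD BEYOND ORDER RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Polonik (1998) proved that the silhouette is the ML-density estimator if the permitted level sets form a σ-lattice and the ML-estimator exists. We consider any class of level sets for which the empirical clusters exist. If members of arbitrarily small measure carry no observation, then the likelihood of the silhouette is at least that of every density in the model. If they carry at most $k<n$ observations, the same holds for a truncated silhouette and the likelihood without its $k$ largest factors. The two sides are separated by an entropy read off from a concave majorant. For classes closed under unions, this entropy determines the maximal mean log-likelihood to within $\log(e/2)$, and the constant is sharp. Under a nondegeneracy and a closure condition, an exchange property characterizes the classes for which some version of the silhouette is an ML-estimator for every sample. These classes need not be lattices.

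*Key words and phrases.* Excess mass, least concave majorant, level sets, majorization, nonparametric maximum likelihood, submodularity, trimmed likelihood.

## 1. Introduction.

This paper is about the relation between excess mass and maximum likelihood when the model is not given by an order. Let $(\mathscr X,\mathscr A,\nu)$ be a σ-finite measure space. A class $\mathscr C\subset\mathscr A$ defines the *shape restriction*

$$\mathscr F_{\mathscr C}=\Big\{f\colon\mathscr X\to[0,\infty):\ \int f\,d\nu=1,\ \{f\ge\lambda\}\in\mathscr C\text{ for all }\lambda>0\Big\}.$$

Order restrictions correspond to σ-lattices $\mathscr C$. The excess mass approach [Hartigan (1987), Müller and Sawitzki (1991)] estimates each level set separately, and the *silhouette* is the integral of the indicators of these estimates [Polonik (1995)]. Polonik (1998, Theorems 2.3 and 5.3) showed that the silhouette is the ML-estimator (MLE), and that its values are the slopes of a concave majorant. He assumed that $\mathscr C$ is a σ-lattice and that an MLE exists. Both hypotheses fail for intervals, balls, ellipsoids and convex sets.

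The related results known to us also rest on a lattice structure. Isotonic regression is optimal for all Bregman losses at once [Barlow, Bartholomew, Bremner and Brunk (1972)]. Jordan, Mühlemann and Ziegel (2019) extend this to other functionals by working level by level, and they show that it breaks down for unimodal regression. In combinatorial optimization the corresponding nesting of optimal sets is derived from submodularity [Topkis (1978), Bach (2013)]. Without such structure the estimated level sets can cross, and the silhouette can leave the model.

We show that the likelihood inequality in Polonik's theorem needs neither hypothesis. Assume only that the empirical level set estimates exist, and that members of $\mathscr C$ of arbitrarily small measure carry at most $k<n$ observations. Let $\ell_k$ be the mean log-likelihood without its $k$ largest terms. Then

$$\sup_{f\in\mathscr F_{\mathscr C}}\ell_k(f)\ \le\ \int g\log g\ \le\ \ell_k(s_k).\tag{1.1}$$

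Here $s_k$ is the silhouette cut off at excess mass $k/n$, and $g$ is the slope of the least concave majorant of a concentration function. For a lattice, $s_k$ lies in the model, so both inequalities are equalities. The case $k=0$ then gives Polonik's theorem.

We also study how close (1.1) is to equality. For classes closed under unions the first gap is at most $\log(e/2)$, and this is best possible. For general classes both gaps are bounded in terms of an empirical discrepancy, if the true density is in the model and is bounded above and below on its support. Under the regularity conditions of Section 5 we determine exactly which classes admit a silhouette that is an MLE for every sample. Matroids give examples which are not lattices. Among dilation invariant classes of star-shaped sets satisfying the same conditions, only lattices remain, up to null sets.

Several ingredients have precedents. Langford and Zadrozny (2005) average classifiers that need not be monotone in the threshold, and bound the error of the average by the mean regret. Chernozhukov, Fernández-Val and Galichon (2010) repair crossing quantile curves by rearrangement. The second inequality in (1.1) is a rearrangement argument in this spirit. Omitting the largest likelihood factors was proposed for unimodal densities by Bickel and Fan (1996) and for mixtures by Seo and Kim (2012). The randomly shifted geometric grid used for Theorem 4.3 is a standard device in approximation algorithms [see Goemans and Kleinberg (1998)].

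Section 2 states the main theorem, and Section 3 gives examples. Section 4 contains the graphical representation and the bounds on the gaps. The characterization is in Section 5, and other scoring rules are treated in Section 6. Section 7 has a summary and remarks. Proofs are collected in Section 8.

## 2. The silhouette and the trimmed likelihood.

Fix points $X_1,\dots,X_n\in\mathscr X$, counted with multiplicity, and let $F_n$ be their empirical measure. Unless stated otherwise, nothing is assumed about how they were generated. The empirical excess mass is

$$E_n(\lambda)=\sup_{C\in\mathscr C}\{F_n(C)-\lambda\nu(C)\},$$

and a set attaining the supremum is called a *λ-cluster*. Throughout we make the standing assumptions of Polonik (1998):

(A1) $\varnothing\in\mathscr C$.

(A2) *A λ-cluster exists for every $\lambda>0$.*

(A3) *Some $S\in\mathscr C$ of finite measure contains all observations.*

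Put

$$q_n(\alpha)=\inf\{\nu(C):C\in\mathscr C,\ F_n(C)\ge\alpha\}.$$

Let $0\le k<n$ be an integer and write $m=n-k$. For a density $f$, let $L_k(f)$ be the product of the $m$ smallest of the numbers $f(X_1),\dots,f(X_n)$, and let

$$\ell_k(f)=m^{-1}\log L_k(f).$$

Thus $L_0$ is the ordinary likelihood. We call $k$ *admissible* if $q_n((k+1)/n)>0$.

Admissibility cannot be dropped. Suppose $\mathscr C$ is closed under intersections, $\nu(S)>0$ and $k$ is not admissible. For each $M$ there is $C\in\mathscr C$ with more than $k$ observations and $M\nu(C)\le1$. The densities proportional to $\mathbf 1_S+M\mathbf 1_{C\cap S}$ lie in the model, and $L_k$ is unbounded on them.

DEFINITION 2.1. Let $k$ be admissible and put $\tau=\sup\{\lambda>0:E_n(\lambda)>k/n\}$. Choose λ-clusters $\Gamma(\lambda)$, $0<\lambda\le\tau$, such that $\Gamma$ is constant on each of finitely many left-open, right-closed intervals partitioning $(0,\tau]$. Then

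$$s_k(x)=\frac nm\int_0^\tau\mathbf 1_{\Gamma(\lambda)}(x)\,d\lambda$$

is a *version of the $k$-silhouette*. The version is *nested* if $\Gamma(\mu)\subset\Gamma(\lambda)$ whenever $\lambda<\mu$.

Lemma 4.1 shows that $0<\tau<\infty$ and that versions exist. For $k=0$ the empty set is a cluster above $\tau$, and $s_0$ is the usual silhouette. Discarding clusters of small excess mass is a known remedy against spiking [Müller and Sawitzki (1991); Polonik (1998), Section 5]. The main theorem identifies the likelihood that belongs to this remedy.

THEOREM 2.2. *Let $\mathscr C$ be any class satisfying* (A1)–(A3), *and let $k$ be admissible. Every version $s_k$ is a probability density, and*

$$L_k(s_k)\ \ge\ \sup_{f\in\mathscr F_{\mathscr C}}L_k(f).$$

*In particular, every version that belongs to $\mathscr F_{\mathscr C}$ maximizes $L_k$ over $\mathscr F_{\mathscr C}$.*

## 3. Examples.

### 3.1. *Order restrictions.*

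The level sets of $s_k$ are finite unions of finite intersections of clusters. If $\mathscr C$ is a lattice, every version therefore lies in the model and maximizes $L_k$. If in addition an MLE exists, the set $S$ in (A3) can be enlarged to have positive measure, and the argument in Section 2 shows that $k=0$ is admissible. This recovers Theorem 2.3 of Polonik (1998). Theorem 2.2 also covers lattices without an MLE, such as the intervals containing a prescribed mode which coincides with an observation.

### 3.2. *Shape restrictions.*

*Intervals, balls and convex sets.* Let $\nu$ be Lebesgue measure on $\mathbf R^d$, and let $n>d$ observations be drawn from a density. Almost surely, $k=1$ is admissible for closed intervals and closed balls, and $k=d$ is admissible for ellipsoids and closed convex sets. Hence no density with closed convex level sets has a larger value of $L_d$ than the corresponding $s_d$. On the line, whenever the interval silhouette $s_1$ is unimodal, it maximizes $L_1$ over all upper semicontinuous unimodal densities. No mode has to be specified.

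*Unions of balls.* Let $\mathscr C$ consist of all finite unions of closed balls of a fixed radius, including the empty union. This restriction is related to those of Walther (1997). The class is closed under unions but not under intersections, and $k=0$ is admissible for every sample. So the silhouette dominates the model in ordinary likelihood.

*Matroids.* Partition $\mathscr X$ into finitely many cells of equal positive finite measure, and take a matroid on the cells. Let $\mathscr C$ consist of $\mathscr X$ and the unions of independent families of cells. The greedy algorithm yields independent families $J_1\subset J_2\subset\cdots$ such that $J_j$ has the largest empirical mass among those of size $j$ [Edmonds (1971)]. A cluster made of $j$ independent cells can be replaced by the union of $J_j$. This gives a nested version of $s_0$, which lies in the model and is therefore an MLE.

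One instance is the model of histograms that exceed their minimum on at most $r\ge1$ cells. With at least $r+2$ cells, this is not an order restriction.

*Two competing modes.* Let $\mathscr X=[0,1]$ and $\mathscr C=\{\varnothing,A,B,\mathscr X\}$, where $A$ and $B$ are disjoint intervals of lengths $\varepsilon^2$ and $\varepsilon$. Take $k=0$ and $n=3$, with one observation in $A$ and two in $B$. As $\varepsilon\to0$, the three terms of (1.1) are

$$\tfrac23\log(1/\varepsilon)+O(1),\qquad \log(1/\varepsilon)+O(1),\qquad \tfrac43\log(1/\varepsilon)+O(1).$$

Thus closure under intersections gives no universal bound on either gap.

## 4. Concentration functions and a graphical representation.

Let $k$ be admissible, and let $\tilde F_n(l)=\sup\{F_n(C):C\in\mathscr C,\ \nu(C)\le l\}$ be the empirical concentration function. We write $g$ for the left derivative of the least concave majorant of

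$$l\mapsto\big(n\tilde F_n(l)-k\big)_+/m,\qquad l\ge0.$$

To describe $g$ explicitly, put $q_0=0$ and $q_i=q_n((k+i)/n)$ for $1\le i\le m$. Let $Q_0,\dots,Q_m$ be the greatest convex minorant of this sequence. Then $Q_0=0$ and $Q_1=\min_{i\ge1}q_i/i>0$. The concave majorant is the polygon through the points $(Q_i,i/m)$, continued horizontally. Its slopes

$$\sigma_i=\frac1{m(Q_i-Q_{i-1})},\qquad \sigma_1\ge\dots\ge\sigma_m>0,$$

are the values of $g$ on the intervals $(Q_{i-1},Q_i]$. So $g$ is a probability density on $(0,\infty)$. Define

$$I_k=\int_0^\infty g\log g=\frac1m\sum_{i=1}^m\log\sigma_i,\qquad N(t)=\#\{i:\sigma_i\ge t\}.$$

LEMMA 4.1. *We have $\tau=m\sigma_1/n$. If $0<t<\sigma_1$ and $t$ is not one of the slopes, then $C\in\mathscr C$ is an $(mt/n)$-cluster if and only if*

$$nF_n(C)=k+N(t)\quad\text{and}\quad\nu(C)=Q_{N(t)}.\tag{4.1}$$

*Versions of $s_k$ exist. For each of them the sets $C_t=\Gamma(mt/n)$ satisfy* (4.1) *for all $0<t\le\sigma_1$, and $s_k=\int_0^{\sigma_1}\mathbf 1_{C_t}\,dt$.*

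For a density $f$ let $f^\downarrow(l)=\sup\{t>0:\nu(f\ge t)>l\}$, $l>0$, be its decreasing rearrangement, with $\sup\varnothing=0$. Let $K(g,h)=\int g\log(g/h)\in[0,\infty]$ denote Kullback–Leibler divergence.

THEOREM 4.2. *Let $k$ be admissible. Every version $s_k$ is a probability density, and for all $f\in\mathscr F_{\mathscr C}$,*

$$\ell_k(f)\ \le\ I_k-K(g,f^\downarrow)\ \le\ I_k\ \le\ \ell_k(s_k).\tag{4.2}$$

*The following are equivalent:*

(i) *some version of $s_k$ belongs to $\mathscr F_{\mathscr C}$;*

(ii) *$\ell_k(f)=I_k$ for some $f\in\mathscr F_{\mathscr C}$;*

(iii) *some version of $s_k$ is nested.*

*If they hold, every maximizer $f$ of $\ell_k$ over $\mathscr F_{\mathscr C}$ satisfies $f^\downarrow=g$ a.e., and it agrees ν-a.e. with a nested version built from its own level sets.*

The last statement extends the graphical representation of Polonik (1998, Theorem 5.3). If only closure under unions is kept from the lattice assumption, the representation remains true up to a universal constant.

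THEOREM 4.3. *Let $\mathscr C$ be closed under finite unions, and let $k$ be admissible. There is $f\in\mathscr F_{\mathscr C}$, whose level sets are unions of clusters, with*

$$\ell_k(f)\ \ge\ I_k-\log(e/2).\tag{4.3}$$

*The constant $\log(e/2)$ cannot be lowered, even if all $f\in\mathscr F_{\mathscr C}$ are allowed, $k=0$, $\mathscr C$ is finite and $\nu$ is Lebesgue measure on the line.*

For such classes the best geometric mean likelihood thus lies between $(2/e)e^{I_k}$ and $e^{I_k}$, whatever the sample size and the dimension. By (4.2), any maximizer $\hat f$ satisfies $K(g,\hat f^\downarrow)\le\log(e/2)$.

For general classes the gaps are small if the sample resembles a member of the model.

PROPOSITION 4.4. *Let $f\in\mathscr F_{\mathscr C}$ take its values in $\{0\}\cup[a,b]$, where $0<a\le b<\infty$, and suppose $f(X_i)>0$ for all $i$. Let $F$ have density $f$, and put*

$$\Delta_n=\sup_{A,B\in\mathscr C}|F_n(A\setminus B)-F(A\setminus B)|.$$

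*If $\Delta_n\le k/n\le1/2$, then $k$ is admissible, and every version satisfies*

$$0\le\ell_k(s_k)-\ell_k(f)\le\frac{4b}{a}\,\frac kn.$$

For i.i.d. observations from a Lebesgue density, $F_n\to F$ uniformly over measurable convex sets, almost surely [Ranga Rao (1962)]. Since $A\setminus B=A\setminus(A\cap B)$, this gives $\Delta_n\to0$ for every class of convex sets. Suppose the true density is as in Proposition 4.4. Then for a suitable sequence $k=o(n)$ the three terms of (1.1) differ by $o(1)$, with probability tending to one.

## 5. Classes for which the silhouette is the MLE.

In this section $k=0$, the pair $(\mathscr C,\nu)$ is fixed, and the sample varies. For finite $T\subset\mathscr X$ let

$$c(T)=\inf\{\nu(C):T\subset C\in\mathscr C\}.$$

We use two conditions.

(B1) *$\varnothing\in\mathscr C$, and for every finite $T\ne\varnothing$ the infimum $c(T)$ is positive, finite and attained.*

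(B2) *If $l<\infty$ and every finite subset of a set $D$ lies in a member of $\mathscr C$ of measure at most $l$, then so does $D$.*

Condition (B1) ensures, for every sample, that (A1)–(A3) hold and that $k=0$ is admissible. Condition (B2) is a compactness property. It holds, for example, for all finite classes.

THEOREM 5.1. *Assume* (B1). *Assume also that* (B2) *holds or that $\mathscr C$ is closed under finite intersections. The following are equivalent.*

(i) *For every finite sample, with repetitions allowed, some version of the silhouette is an MLE in $\mathscr F_{\mathscr C}$.*

(ii) *For all finite $A,B\subset\mathscr X$ there is a random pair of sets $U\subset V\subset A\cup B$ such that*

$$P(x\in U)+P(x\in V)\ge\mathbf 1_A(x)+\mathbf 1_B(x)\quad\text{for all }x,\tag{5.1}$$

$$E\,c(U)\le c(A),\tag{5.2}$$

$$E\,c(U)+E\,c(V)\le c(A)+c(B).\tag{5.3}$$

The deterministic choice $U=A\cap B$, $V=A\cup B$ always works exactly when $c$ is submodular, as it is for a lattice. The matroid example shows that randomization enlarges the family of classes. That example uses distinct sets of equal measure, and such ties are essential. If they can be broken by dilation, only lattices survive.

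Call $\mathscr C$ *essentially a lattice* if, for any two members $C,D$ of finite measure, each of $C\cap D$ and $C\cup D$ lies in a member of $\mathscr C$ of the same measure.

COROLLARY 5.2. *Let $\mathscr X=\mathbf R^d\setminus\{0\}$ with Lebesgue measure, and assume* (B1) *and* (B2). *Suppose that every $C\in\mathscr C$ satisfies $rC\in\mathscr C$ for $r>0$ and $C\subset rC$ for $r\ge1$. Then property* (i) *of Theorem* 5.1 *holds if and only if $\mathscr C$ is essentially a lattice.*

COROLLARY 5.3. *Let $d\ge2$. Let $\mathscr K$ be a nonempty family of convex bodies of volume one with the origin in their interior, compact in the Hausdorff metric. Let $\mathscr C$ consist of $\varnothing$ and the sets $rD\setminus\{0\}$ with $r>0$ and $D\in\mathscr K$. Then property* (i) *of Theorem* 5.1 *holds on $\mathbf R^d\setminus\{0\}$ if and only if $\mathscr K$ has exactly one member.*

So among these convex contour models, the silhouette is always an MLE only if the shape of the contours is known, as in the elliptic model of Sager (1982).

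## 6. Other scoring rules.

Under an order restriction, one estimator is optimal for all Bregman scores. For general classes the silhouette dominates the model only for some of them, and these can be identified.

Let $w$ be positive and continuous on $(0,\infty)$, with $\int_0^1tw(t)\,dt<\infty$. Put $\phi(y)=\int_1^yw(t)\,dt$ and $\psi(y)=\int_0^ytw(t)\,dt$. If $z_1,\dots,z_m$ are the $m$ smallest of the values $f(X_i)$, let

$$S_w(f)=\frac1m\sum_{i=1}^m\phi(z_i)-\int\psi(f)\,d\nu.$$

THEOREM 6.1. *The inequality $S_w(s_k)\ge\sup_{f\in\mathscr F_{\mathscr C}}S_w(f)$ holds for all spaces, classes and samples satisfying* (A1)–(A3), *all admissible $k$ and all versions, if and only if $w(t)$ is nonincreasing and $tw(t)$ is nondecreasing.*

The weights $w(t)=t^{\alpha-1}$ give the density power divergences of Basu, Harris, Hjort and Jones (1998). For them the condition is $0\le\alpha\le1$. The endpoints are maximum likelihood and least squares.

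## 7. Summary and final remarks.

SUMMARY. For every class with (A1)–(A3) and every admissible $k$, the $k$-silhouette has at least the trimmed likelihood of each density in the model. The lattice assumption serves only to keep the silhouette inside the model. Under the conditions of Section 5, a weaker exchange property is necessary and sufficient for some version to stay there for every sample.

FINAL REMARKS. (a) A silhouette outside the model is not an MLE in the model, although its likelihood is at least as large. In that case we do not claim that a maximizer exists. Theorem 4.3 bounds only the first gap in (1.1).

(b) The bound $I_k$ requires only the $m$ minimal volumes $q_i$, and no optimization over chains of sets. It can be used in the split likelihood ratio method of Wasserman, Ramdas and Balakrishnan (2020). Let the sample be i.i.d. from some $f\in\mathscr F_{\mathscr C}$, let $k$ be a.s. admissible, and let $p$ be a density chosen independently of the sample. By (4.2),

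$$L_k(p)e^{-mI_k}\le\frac{L_k(p)}{L_k(f)}\le\sum_{|J|=m}\ \prod_{i\in J}\frac{p(X_i)}{f(X_i)}.$$

The right side has mean at most $\binom nk$. Rejecting when the left side exceeds $\binom nk/\alpha$ is therefore a finite sample test of the shape restriction at level $\alpha$. With $k=d$ this applies to convex contours, for which the ordinary likelihood is unbounded.

## 8. Proofs.

PROOF OF LEMMA 4.1. Sorting the members of $\mathscr C$ by their number of observations gives

$$E_n(\lambda)=\max_{0\le j\le n}\{j/n-\lambda q_n(j/n)\}.$$

The terms with $j\le k$ are at most $k/n$. For $\lambda=mt/n$ and $j=k+i$ with $i\ge1$, the term equals $k/n+(m/n)(i/m-tq_i)$. Hence $E_n(mt/n)>k/n$ if and only if

$$t<\max_{i\ge1}\frac{i}{mq_i}=\sigma_1.\tag{8.1}$$

This identifies $\tau$.

For such $t$, a cluster has $k+i$ observations and measure $q_i$, where $i\ge1$ maximizes $i/m-tq_i$. Now

$$\frac im-tq_i\le\frac im-tQ_i=\frac1m\sum_{j\le i}\Big(1-\frac t{\sigma_j}\Big).$$

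If $t$ is not a slope, the right side has the unique maximizer $N(t)$. This index is either $m$ or a corner of the convex minorant, so $q_{N(t)}=Q_{N(t)}$. Therefore $i=N(t)$, which is (4.1). Conversely, a set satisfying (4.1) has the same excess mass as a cluster.

It follows that the clusters are the same throughout each open interval between consecutive points of $\{0,\sigma_1,\dots,\sigma_m\}$. By continuity of $E_n$ they remain clusters at the right endpoint. So versions exist. In any version, (4.1) extends to the slopes by left continuity. The formula for $s_k$ is a change of variables. □

PROOF OF THEOREMS 2.2 AND 4.2. It suffices to prove Theorem 4.2. By Lemma 4.1,

$$\nu(C_t)=\sum_{i=1}^m\frac{\mathbf 1\{t\le\sigma_i\}}{m\sigma_i},\qquad0<t\le\sigma_1.\tag{8.2}$$

Integrating over $t$ gives $\int s_k\,d\nu=1$.

*The bound for the model.* Let $f\in\mathscr F_{\mathscr C}$, and let $z_1\ge\dots\ge z_m$ be the $m$ smallest of the $f(X_j)$. If $z_i>0$, then $\{f\ge z_i\}$ belongs to $\mathscr C$ and contains at least $k+i$ observations. Its measure is therefore at least $q_i\ge Q_i$. Thus

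$$f^\downarrow\ge z_i\quad\text{on }(Q_{i-1},Q_i),\tag{8.3}$$

and this is trivial if $z_i=0$. Each of these intervals has mass $1/m$ under $g$. Hence

$$\ell_k(f)=\frac1m\sum_i\log z_i\le\int g\log f^\downarrow=I_k-K(g,f^\downarrow).$$

Since $f^\downarrow$ is a probability density, $K(g,f^\downarrow)\ge0$.

*The bound for the silhouette.* The set $C_t$ misses exactly $m-N(t)$ observations. So for any set $J$ of $j\le m$ indices,

$$\sum_{i\in J}s_k(X_i)=\int_0^{\sigma_1}\#\{i\in J:X_i\in C_t\}\,dt\ \ge\ \int_0^{\sigma_1}\big(N(t)-(m-j)\big)_+\,dt=\sum_{i>m-j}\sigma_i.$$

Let $y_1\le\dots\le y_m$ be the $m$ smallest of the $s_k(X_i)$. We have shown that all partial sums of the sequence $y_j-\sigma_{m+1-j}$ are nonnegative. In particular $y_1>0$.

We now apply the usual argument for weak majorization [cf. Marshall and Olkin (1979)]. If $\phi$ is increasing, concave and differentiable on $(0,\infty)$, then

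$$\sum_{j=1}^m\big[\phi(y_j)-\phi(\sigma_{m+1-j})\big]\ \ge\ \sum_{j=1}^m\phi'(y_j)(y_j-\sigma_{m+1-j})\ \ge\ 0.\tag{8.4}$$

The last step is summation by parts, using that the numbers $\phi'(y_j)$ are nonnegative and nonincreasing. Taking $\phi=\log$ completes the proof of (4.2).

*The equivalences.* For a nested version, $\{s_k\ge t\}$ equals $C_t$ if $t\le\sigma_1$ and is empty otherwise. So (iii) implies (i). By (4.2), (i) implies (ii).

Suppose that $f\in\mathscr F_{\mathscr C}$ and $\ell_k(f)=I_k$. Then $K(g,f^\downarrow)=0$, so $f^\downarrow=g$ a.e. By (8.3) we have $z_i\le\sigma_i$. The two sequences have the same product, so $z_i=\sigma_i$ for all $i$.

Let $t_1<\dots<t_r$ be the distinct slopes, and put $t_0=0$. The set $\{f\ge t_j\}$ has measure $Q_{N(t_j)}$ and contains at least $k+N(t_j)$ observations. By comparison with (4.1), it is an $(mt/n)$-cluster for $t_{j-1}<t\le t_j$. These sets define the nested version

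$$\sum_{j=1}^r(t_j-t_{j-1})\mathbf 1\{f\ge t_j\}.$$

It is bounded above by $f$ and has integral one, so it equals $f$ a.e. This proves (iii) and the last assertion. □

PROOF OF THEOREM 4.3. Fix a version of $s_k$. Let $\xi$ be uniform on $[0,2)$, and put

$$\Lambda=\{e^{\xi+2j}:j\in\mathbf Z\}\cap(0,\sigma_1],\qquad h=\max_{t\in\Lambda}t\mathbf 1_{C_t},\qquad Z=\sum_{t\in\Lambda}t\,\nu(C_t).$$

For $u>0$ the set $\{h\ge u\}$ is a finite, possibly empty, union of clusters. Also $0<\int h\,d\nu\le Z<\infty$. Hence $f_\xi=h/\int h\,d\nu$ lies in $\mathscr F_{\mathscr C}$. Moreover,

$$EZ=\frac12\int_0^{\sigma_1}\nu(C_t)\,dt=\frac12.$$

Let $u_i$ be the largest point of $\Lambda$ not exceeding $\sigma_i$. The set $C_{u_i}$ contains at least $k+i$ observations, so the $(k+i)$th largest of the values $h(X_j)$ is at least $u_i$. Therefore

$$\ell_k(f_\xi)\ge\frac1m\sum_i\log u_i-\log Z.$$

Each $\log(\sigma_i/u_i)$ is uniform on $[0,2)$. By Jensen's inequality the right side has mean at least $I_k-1+\log2$. So (4.3) holds for some value of $\xi$.

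*Sharpness.* Put $R=\sqrt n$ and $l_i=e^{iR/n}-1$. Take pairwise disjoint intervals $P_1,\dots,P_n,D_1,\dots,D_n$, where $P_i$ has length $\eta$ and $D_i$ has length $l_i$. Let $\mathscr C$ consist of all unions, including the empty one, of the sets

$$A_i=P_1\cup\dots\cup P_i\cup D_i.$$

Take $X_i\in P_i$ and $k=0$. Then $q_i=l_i+i\eta$, which is convex in $i$. As $\eta\to0$,

$$I_0\to-\frac1n\sum_i\log\big(n(l_i-l_{i-1})\big)=-\log\Big(2n\sinh\frac R{2n}\Big)-\frac R2.$$

We can thus choose $\eta=\eta_n$ so that

$$I_0=-\log R-R/2+o(1)\quad\text{as }n\to\infty.\tag{8.5}$$

Let $f\in\mathscr F_{\mathscr C}$ have positive likelihood. The sequence $f(X_i)$ is nonincreasing. Let its blocks of constancy end at $i_1<\dots<i_r=n$, with values $y_1>\dots>y_r$, and put $i_0=0$. The observations in $\{f\ge y_j\}$ are exactly $X_1,\dots,X_{i_j}$. So this set contains $A_{i_j}$, and $f\ge y_j$ on $D_{i_j}$. Hence $\sum_jy_jl_{i_j}\le1$. With $p_j=(i_j-i_{j-1})/n$, Jensen's inequality gives

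$$\ell_0(f)=\sum_jp_j\log y_j\le\sum_jp_j\log(p_j/l_{i_j}).$$

Put $v_j=i_jR/n$ and $d_j=v_j-v_{j-1}=Rp_j$. Then $\log l_{i_j}=v_j+\log(1-e^{-v_j})$, and

$$\sum_jp_jv_j=\frac R2+\frac12\sum_jp_jd_j,\qquad-\sum_jp_j\log(1-e^{-v_j})\le-\frac1R\int_0^\infty\log(1-e^{-v})\,dv=\frac{\pi^2}{6R}.$$

Consequently,

$$\ell_0(f)\le-\log R-\frac R2+\sum_jp_j\Big(\log d_j-\frac{d_j}2\Big)+\frac{\pi^2}{6R}.$$

Since $\log x-x/2\le-\log(e/2)$ for all $x>0$, (8.5) yields $\sup_f\ell_0(f)\le I_0-\log(e/2)+o(1)$. □

PROOF OF PROPOSITION 4.4. If $C\in\mathscr C$ contains at least $k+i$ observations, then

$$(k+i)/n\le F(C)+\Delta_n\le b\nu(C)+k/n.$$

So $q_i\ge i/(nb)$. Thus $k$ is admissible, and (8.1) gives $\sigma_1\le nb/m\le2b$. The lower bound follows from Theorem 2.2.

Both $F$ and $F_n$ are concentrated on $\{f>0\}$. On that set,

$$\frac{s_k}f=\int_0^{\sigma_1}\!\int_a^\infty\mathbf 1_{C_t\setminus\{f\ge u\}}\,\frac{du}{u^2}\,dt.$$

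Hence

$$\int\frac{s_k}f\,dF_n\le\int\frac{s_k}f\,dF+\frac{\sigma_1\Delta_n}a\le1+\frac{2bk}{an}.$$

Let $J$ index the $m$ smallest of the $f(X_i)$. Then $L_k(s_k)\le\prod_{i\in J}s_k(X_i)$. By the inequality of arithmetic and geometric means,

$$\ell_k(s_k)-\ell_k(f)\le\log\Big(\frac nm\int\frac{s_k}f\,dF_n\Big)\le\frac km+\frac{2bk}{an}\le\frac{4bk}{an}.\qquad\square$$

PROOF OF THEOREM 5.1. For a finite set $S$ with weights $p\ge0$, write

$$h_\lambda(T)=p(T)-\lambda c(T),\qquad T\subset S.$$

Suppose $S$ contains the sample and $p$ gives the empirical weights. Then $\max_Th_\lambda(T)=E_n(\lambda)$. The trace on $S$ of a λ-cluster maximizes $h_\lambda$. Conversely, a member of $\mathscr C$ of least measure containing a maximizer of $h_\lambda$ is a λ-cluster.

(i) ⇒ (ii). Suppose (ii) fails for $A,B$. Then $S=A\cup B$ is nonempty. Consider the finitely many vectors

$$\big(\mathbf 1_U+\mathbf 1_V-\mathbf 1_A-\mathbf 1_B,\ \ c(A)-c(U),\ \ c(A)+c(B)-c(U)-c(V)\big)\in\mathbf R^S\times\mathbf R^2,$$

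where $U\subset V\subset S$. Their convex hull misses the nonnegative orthant. By separation, some $(p,\alpha,\beta)\ge0$ has a strictly negative inner product with each of them. After a small perturbation and a rescaling, all its entries are positive and rational, and $p(S)=1$. Then $p$ is the empirical measure of a sample. With $\lambda=\beta$ and $\mu=\alpha+\beta$, the inequalities read

$$h_\mu(U)+h_\lambda(V)<h_\mu(A)+h_\lambda(B)\quad\text{for all }U\subset V\subset S.$$

So no μ-cluster is contained in a λ-cluster. But (i) and Theorem 4.2 provide nested clusters on $(0,\tau]$, and $\varnothing$ is a cluster above $\tau$. This is a contradiction.

(ii) ⇒ (i). *Step 1.* Take any finite $S$, real weights $p\ge0$ and $0<\lambda<\mu$. Let $A$ maximize $h_\mu$ and let $B$ maximize $h_\lambda$. Add (5.1), (5.2) and (5.3) with weights $p$, $\mu-\lambda$ and $\lambda$. This gives

$$E\big[h_\mu(U)+h_\lambda(V)\big]\ge h_\mu(A)+h_\lambda(B).$$

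Hence some maximizer of $h_\mu$ is contained in some maximizer of $h_\lambda$.

*Step 2.* Fix a sample with support $S_0$ and weights $p$. Let $C$ be a μ-cluster and $0<\lambda<\mu$. We claim that each finite $R\subset C$ is contained in a λ-cluster.

We may assume $R\supset C\cap S_0$. Put $S=S_0\cup R$ and extend $p$ by zero. Then $R=C\cap S$ maximizes $h_\mu$. If $p$ is replaced by $p+\varepsilon\mathbf 1_R$ with $\varepsilon>0$, every maximizer of $h_\mu$ must therefore contain $R$. By Step 1, so does some maximizer of $h_\lambda$ for the new weights. The same subset of $S$ occurs along a sequence $\varepsilon\to0$, and it maximizes $h_\lambda$ for $p$. This proves the claim.

*Step 3.* Let $t_1<\dots<t_r$ be the distinct slopes, put $t_0=0$, and choose $\lambda_j\in(t_{j-1},t_j)$. By Lemma 4.1 and Theorem 4.2, it suffices to find $\lambda_j$-clusters $\Gamma_j$ with $\Gamma_1\supset\dots\supset\Gamma_r$. Start with any $\Gamma_r$.

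Suppose first that $\mathscr C$ is closed under intersections. By Step 2 we can choose successively $\Gamma_j\supset\Gamma_{j+1}\cap S_0$. The set $\Gamma_1\cap\dots\cap\Gamma_j$ contains the same observations as $\Gamma_j$ and has no larger measure. So it is a $\lambda_j$-cluster, and these sets are nested.

Suppose instead that (B2) holds, and let $\Gamma_{j+1}$ be given. All $\lambda_j$-clusters have the same measure $l$, by Lemma 4.1, and they have finitely many traces on $S_0$. There is one such trace $T$ for which every finite $R\subset\Gamma_{j+1}$ lies in a $\lambda_j$-cluster with trace $T$. Otherwise, the union of one exceptional $R$ for each trace would contradict Step 2. By (B2), $T\cup\Gamma_{j+1}$ lies in some $\Gamma_j\in\mathscr C$ of measure at most $l$. This set is a $\lambda_j$-cluster containing $\Gamma_{j+1}$. □

PROOF OF COROLLARY 5.2. If $\mathscr C$ is essentially a lattice, take members of least measure containing two given finite sets, and cover their intersection and their union. This shows that $c$ is submodular, and Theorem 5.1 applies.

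Conversely, assume (ii) of Theorem 5.1. Write $T+x$ for $T\cup\{x\}$. We first show that

$$c(T)+c(T+x+y)\le c(T+x)+c(T+y)\tag{8.6}$$

whenever $c(T+x)\ne c(T+y)$. This part does not use the geometry.

We may assume $x,y\notin T$ and $c(A)<c(B)$, where $A=T+x$ and $B=T+y$. For $T\subset W\subset A\cup B$ we can write

$$c(W)=c(T)+\alpha\mathbf 1_W(x)+\beta\mathbf 1_W(y)+\delta\mathbf 1_W(x)\mathbf 1_W(y),\qquad0\le\alpha<\beta.$$

Suppose (8.6) fails, that is, $\delta>0$. Take $(U,V)$ as in (ii). By (5.1), $T\subset U$ a.s. Then (5.1) and (5.3) imply $\delta P(V=A\cup B)\le0$. So $|U\setminus T|\le|V\setminus T|\le1$ a.s. By (5.1) the means of these two numbers add up to at least two. Hence $U=V\in\{A,B\}$ a.s., and (5.1) at $y$ gives $P(U=B)\ge1/2$. This contradicts (5.2).

Now let $c(T+x)=c(T+y)$, and put $\gamma(r)=c(T+rx)$. The assumptions on $\mathscr C$ give

$$\gamma(r)\le\gamma(\rho r)\le\rho^d\gamma(r)\quad(\rho\ge1),\qquad\gamma(r)\ge r^dc(\{x\}).$$

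So $\gamma$ is continuous, nondecreasing and unbounded. For $\varepsilon>0$ choose $r>1$ with $\gamma(r)=\gamma(1)+\varepsilon$. Apply (8.6) to $rx$ and $y$, and use $c(T+x+y)\le c(T+rx+y)$. Letting $\varepsilon\to0$ proves (8.6) in all cases. Adding points one at a time, we conclude that $c$ is submodular.

Let $C,D\in\mathscr C$ have finite measure. For finite $R\subset C\cap D$ and $R'\subset C\cup D$, apply submodularity to $(R\cup R')\cap C$ and $(R\cup R')\cap D$. This gives

$$c(R)+c(R')\le\nu(C)+\nu(D)=\nu(C\cap D)+\nu(C\cup D).$$

Take suprema over $R$ and $R'$ and use (B2). We obtain members of $\mathscr C$ containing $C\cap D$ and $C\cup D$ whose measures add up to at most the right side. Each therefore has the same measure as the set it covers. □

PROOF OF COROLLARY 5.3. Let $\|\cdot\|_D$ be the gauge of $D$. For fixed $x$, the map $D\mapsto\|x\|_D$ is continuous on $\mathscr K$, and

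$$c(T)=\min_{D\in\mathscr K}\max_{x\in T}\|x\|_D^d.$$

This gives (B1). Condition (B2) follows from the finite intersection property of the closed sets $\{D\in\mathscr K:\|x\|_D^d\le l\}$. So Corollary 5.2 applies. If $\mathscr K$ has one member, $\mathscr C$ is a chain and hence a lattice.

Conversely, suppose $\mathscr C$ is essentially a lattice, and let $D,D'\in\mathscr K$. For each $r>0$ the closed set $D\cup rD'$ lies in a convex body of the same volume, and hence equals it. Thus $\min(\|\cdot\|_D,\rho\|\cdot\|_{D'})$ is convex for every $\rho>0$.

Let both gauges be differentiable at $x\ne0$, and choose $\rho$ so that the two functions agree at $x$. A subgradient of the minimum at $x$ is a subgradient of both functions, so their gradients agree. It follows that the locally Lipschitz ratio $\|x\|_D/\|x\|_{D'}$ has gradient zero a.e. Since $\mathbf R^d\setminus\{0\}$ is connected, the ratio is constant. The volumes are equal, so $D=D'$. □

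PROOF OF THEOREM 6.1. Assume the two monotonicity conditions, and let $f\in\mathscr F_{\mathscr C}$. By (8.3),

$$\int\psi(f)\,d\nu=\int_0^\infty\psi(f^\downarrow)\ge\frac1m\sum_i\frac{\psi(z_i)}{\sigma_i}.$$

The function $\phi(y)-\psi(y)/\sigma$ has derivative $w(y)(1-y/\sigma)$, so it is largest at $y=\sigma$. Therefore

$$S_w(f)\le\frac1m\sum_i\Big[\phi(\sigma_i)-\frac{\psi(\sigma_i)}{\sigma_i}\Big].\tag{8.7}$$

The set $\{t:x\in C_t\}$ has length $s_k(x)$, and $\psi'$ is nondecreasing. Hence $\psi(s_k(x))\le\int_0^{\sigma_1}\mathbf 1_{C_t}(x)\psi'(t)\,dt$. By (8.2),

$$\int\psi(s_k)\,d\nu\le\frac1m\sum_i\frac{\psi(\sigma_i)}{\sigma_i}.$$

Since $\phi$ is increasing and concave, (8.4) now shows that $S_w(s_k)$ is at least the right side of (8.7).

For necessity let $0<a<b$ and $\delta>0$. Take disjoint intervals $P_1,P_2,P_3$ of lengths $1/(3a)$, $1/(3b)$ and $1/(3(b+\delta))$, with one observation in the interior of each, and let $k=0$. Obtain $D$ from $P_3$ by exchanging a subinterval of small length $\eta$ for a subinterval of $P_1$ of the same length. We require that both subintervals contain an observation ($\theta=1$) or that neither does ($\theta=0$). Let

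$$\mathscr C=\{\varnothing,\ D,\ P_3,\ P_2\cup P_3,\ P_1\cup P_2\cup P_3\}.$$

The density $f$ with values $a$, $b$, $b+\delta$ on $P_1,P_2,P_3$ is a nested version of the silhouette. The set $D$ has the same length and empirical mass as $P_3$, so $s=f+\delta(\mathbf 1_D-\mathbf 1_{P_3})$ is another version. We have

$$S_w(s)-S_w(f)=\frac\theta3\int_0^\delta\big[w(a+u)-w(b+u)\big]du+\eta\int_0^\delta\big[\psi'(b+u)-\psi'(a+u)\big]du,$$

and by assumption this is nonnegative. Taking $\theta=0$ shows that the second integral is nonnegative. Taking $\theta=1$ and $\eta\to0$ shows the same for the first. Divide by $\delta$ and let $\delta\to0$ to obtain $aw(a)\le bw(b)$ and $w(a)\ge w(b)$. □
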